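\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\avg}{avg}
\title{On the Spike Tolerance of Momentum Methods\\ with Perturbed Forward-Backward Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong, Zhang and Yuan showed that SGD on a non-convex composite loss keeps its $O(T^{-1/2})$ rate when the forward pass is perturbed in $O(T^{1/2})$ of its $T$ iterations. We determine how far momentum, clipping and adaptive step sizes can improve this budget. We consider methods whose step is a nonnegative combination of past negative gradients. The weights may depend arbitrarily on the norms of the individual gradients, and nonincreasingly on the gradient magnitudes in the updated coordinate. This covers heavy ball, Nesterov momentum and Adam, with or without clipping, but not decoupled weight decay.

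Suppose that zero-mean forward perturbations of size $a\le1$ occur in a worst-case fraction $q$ of the iterations, and that backward perturbations are bounded and zero-mean. For losses with Lipschitz gradient and Hessian, we prove that the optimal dimension-free squared gradient norm in this class has order $\min\{qa^4,(qa^2)^{8/7}\}$, whenever this quantity is at least $T^{-1/2}$. The lower bound holds at every point in the span of the computed gradients. For perturbations of unit size the budget is therefore $\Theta(T^{9/16})$, and averaged heavy ball attains it. The budget is $\Theta(T^{1/2})$ for SGD with step sizes at most one, and also for the whole class if the Hessian need not be Lipschitz.
\end{abstract}

\section{Introduction}
We seek a stationary point of a loss built from $N\ge2$ operators:
\begin{equation}\label{eq:problem}
\ell(w)=\E_{x\sim\mathcal D}[y_N]+\mathcal R(w),\qquad y_0=x,\qquad y_i=f_i(y_{i-1},w^i),
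\end{equation}
where $w=(w^1,\dots,w^N)\in\R^d$ and the regularizer $\mathcal R$ is evaluated exactly. In the model of Kong, Zhang and Yuan~\cite{kzy}, one gradient evaluation starts from $\tilde y_0=x$ and $\tilde v_N=1$ and computes
\begin{equation}\label{eq:passes}
\tilde y_i=f_i(\tilde y_{i-1},w^i)+\delta_i,\qquad
\tilde v_{i-1}=\nabla_1f_i(\tilde y_{i-1},w^i)^\top\tilde v_i+\varepsilon_i,\qquad
\tilde u_i=\nabla_2f_i(\tilde y_{i-1},w^i)^\top\tilde v_i .
\end{equation}
Here $\delta$ and $\varepsilon$ are the forward and backward perturbations. At iteration $t\in\{0,\dots,T-1\}$ the optimizer receives $g_t=\tilde u+\nabla\mathcal R(w_t)$, evaluated at $w_t$ with a fresh sample. We call an iteration a \emph{spike} if its forward pass is perturbed.

With $Q=qT$ zero-mean spikes of size $a$, the bound of \cite[Theorem 4]{kzy} on the squared gradient norm of SGD is $O(T^{-1/2}+qa^4)$. The error-free rate thus survives $Q\lesssim T^{1/2}$ spikes of unit size. It also survives a spike at every iteration if $a\lesssim T^{-1/8}$.

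\subsection{Momentum Methods and Motivating Examples}
In this paper a \emph{momentum method} starts at $w_0=0$ and updates coordinate $i$ by
\begin{equation}\label{eq:class}
w_{t+1,i}=w_{t,i}-\sum_{s=0}^t
\mathsf h_{ts}\bigl(\|g_0\|,\dots,\|g_t\|;\ |g_{0,i}|,\dots,|g_{t,i}|\bigr)\,g_{s,i}.
\end{equation}
Each $\mathsf h_{ts}\ge0$ is a deterministic function that is nonincreasing in its second group of arguments. It may depend on $T$, $Q$, $a$, $d$ and on given bounds for the problem constants. The output may be any point of $\operatorname{span}\{g_0,\dots,g_{T-1},w_0,\dots,w_T\}$, chosen by any rule.

\textbf{Example 1: Fixed weights.} Constant functions $\mathsf h_{ts}$ give gradient accumulation, heavy ball, Nesterov momentum and stale gradients, with arbitrary schedules. By \emph{SGD} we mean the case where $\mathsf h_{ts}=0$ for $s<t$ and $\mathsf h_{tt}\le1$.

\textbf{Example 2: Clipping and skipping.} The first group of arguments lets the method clip or normalize each gradient, or discard a gradient whose norm looks unusual.

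\textbf{Example 3: Adam.} The second group lets it divide by a running root mean square of each coordinate. This gives AdaGrad, RMSProp and Adam~\cite{adam}, also in combination with Example 2.

\subsection{Open Questions, Theoretical Challenges, and Contributions}
\subsubsection{Open questions}
The conditions of \cite{kzy} are sufficient conditions for plain SGD. They leave two questions.
\begin{itemize}
\item[\textbf{Q1.}] \textbf{(Sharpness)} Can a better step-size schedule or output rule remove the term $qa^4$?
\item[\textbf{Q2.}] \textbf{(Remedies)} How many more spikes can the methods \eqref{eq:class} absorb?
\end{itemize}

\subsubsection{Theoretical challenges}
Spoiling $Q$ iterates is easy, but it says nothing about the remaining ones. A lower bound for every output rule must erase the progress of the method repeatedly, on one loss with a bounded initial gap. It must also use the form of \eqref{eq:class}, since the best iterate of a simple method outside this class withstands $T^{3/4}$ spikes (Appendix~\ref{app}). Finally, the weights can have any size and any memory, and they react to the gradients.

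Our argument uses the fact that the weights which make progress also transmit spikes. Whenever they are large enough to nearly solve a hard instance, two short bursts of spikes can carry the iterate uphill into a fresh copy of that instance.

\subsubsection{Contributions}
The following results concern zero-mean perturbations, worst-case spike times and unrestricted dimension, under the assumptions of Section~\ref{sec:prelim}.
\begin{itemize}
\item[\textbf{C1.}] The term $qa^4$ is unavoidable for SGD, even with a Lipschitz Hessian. Without a Lipschitz Hessian it is unavoidable for every momentum method. This answers Q1.
\item[\textbf{C2.}] With a Lipschitz Hessian, every momentum method has worst-case squared gradient norm $\Omega(\min\{qa^4,(qa^2)^{8/7}\})$, while averaged heavy ball achieves $O(T^{-4/7}+(qa^2)^{8/7})$.
\item[\textbf{C3.}] These bounds give necessary and sufficient conditions for keeping the $T^{-1/2}$ rate, which answers Q2. With a Lipschitz Hessian, the budget $T^{1/2}$ improves to exactly $T^{9/16}$ within the class, and the threshold $T^{-1/8}$ does not improve.
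\end{itemize}

\textbf{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:prop} builds the hard function. Section~\ref{sec:rates} proves the lower and upper bounds, and Section~\ref{sec:cond} turns them into spike budgets. Section~\ref{sec:concl} lists open problems.

\section{Related Works}\label{sec:related}
\textbf{Biased and corrupted gradients.} The model and the baseline come from \cite{kzy}, whose counterexamples perturb every iteration. For a bias bounded uniformly in time, Ajalloeian and Stich~\cite{as} give upper bounds and Shyam and Bullins~\cite{sb} give lower bounds. A uniform bound does not capture the rarity of spikes. Adversarial corruption has been studied under the Polyak--\L ojasiewicz condition by Chang et al.~\cite{chang}, and for nonsmooth convex functions by G\"osgens and Van Parys~\cite{gvp}. The lower bound of \cite{gvp} assumes a cone condition, which is similar in spirit to our nonnegative weights.

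\textbf{Lower bounds for stationary points.} Drori and Shamir~\cite{ds} prove lower bounds specific to SGD with unbiased noise. Our link potential is adapted from Carmon, Duchi, Hinder and Sidford~\cite{cdhs}. We take from Zhou~\cite{zhou} the idea of delaying a chain by path-Laplacian blocks with a spread-out readout. Zhou used it to show that, with a Lipschitz Hessian, $T$ exact gradients leave a squared gradient norm $\Omega(T^{-8/7})$; see \cite{zhang} for randomized methods. For momentum methods and unit spikes, our lower bound replaces $T$ by $T/Q$. The new ingredients are the restart mechanism, the choice of spike times from the weights, and their realization by zero-mean perturbations.

\textbf{Heavy ball with averaging.} Okamura, Marumo and Takeda~\cite{omt} analyze the noiseless heavy-ball differential equation with averaging and friction of order $T^{-1/7}$. Our upper bound carries their energy and averaging argument to discrete time with noise and spikes. In the absence of spikes, the rate $T^{-4/7}$ is known for other stochastic methods, up to logarithms~\cite{flz,cm}. Our contribution there is the dependence on $q$ and $a$.

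\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Norms are Euclidean or induced operator norms unless stated otherwise. We put $\ell^*=\inf\ell$, $\Delta_0=\ell(0)-\ell^*$ and $q=Q/T$. Expectation given everything before iteration $t$ is written $\E_t$. An interval of iterations is a set of consecutive integers. In upper bounds, $\lesssim$ hides $N$, $\Delta_0$ and the constants in the assumptions. In Section~\ref{sec:prop} and in lower bounds, hidden constants are absolute. None depends on $d$, $T$, $Q$ or $a$.

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{a:smooth}
The gap $\Delta_0$ is finite and $\nabla\ell$ is $L$-Lipschitz. Each $f_i$ has a bounded Jacobian, and its first and second derivatives are Lipschitz in Frobenius norm.
\end{assumption}
Assumptions 1--3 of \cite{kzy} also bound the sampling variance and the mixed derivatives $\nabla^2_{21}f_i$. Both are zero in our hard instances, which therefore satisfy those assumptions too.

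\begin{assumption}[Perturbations]\label{a:pert}
Let $1\le Q\le T$ and $0<a\le1$. There is a fixed set $S$ of at most $Q$ iterations, unknown to the method, such that $\|\delta\|\le a$ on $S$ and $\delta=0$ outside $S$. The backward perturbation $\varepsilon$ is bounded by a constant. At every iteration, $\E_t[\delta\mid x]=0$ and $\E_t[\varepsilon\mid x,\delta]=0$.
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{a:hess}
The Hessian $\nabla^2\ell$ is $L_2$-Lipschitz.
\end{assumption}
Given Assumption~\ref{a:smooth}, this is a condition on $\mathcal R$ alone. It holds for $\mathcal R=0$ and for both regularizers used in the experiments of \cite{kzy}.

The next lemma is the form of \cite[Theorems 1 and 2]{kzy} that we need.

\begin{lemma}\label{l:oracle}
Under Assumptions~\ref{a:smooth} and~\ref{a:pert} there are constants $\sigma,B$ such that
\[
g_t=\nabla\ell(w_t)+\xi_t+b_t,\qquad \E_t\xi_t=0,\qquad\|\xi_t\|\le\sigma,\qquad\|b_t\|\le Ba^2\,\mathbf 1_S(t),
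\]
where $b_t=\E_tg_t-\nabla\ell(w_t)$.
\end{lemma}
\begin{proof}
Let $\mathcal U(x,w,\delta)$ be the value of $\tilde u$ when $\varepsilon=0$. It consists of products of Jacobians along the forward pass. Each factor is bounded and has a bounded Lipschitz derivative in $\delta$, so the same holds for $\mathcal U$. Taylor's formula and $\E_t[\delta\mid x]=0$ give
\[
\|\E_t[\mathcal U(x,w_t,\delta)-\mathcal U(x,w_t,0)]\|\le Ba^2\mathbf 1_S(t).
\]
The difference $\tilde u-\mathcal U$ is linear in $\varepsilon$, with bounded coefficients determined by $(x,w_t,\delta)$. It is therefore bounded and has conditional mean zero. Finally, $\E_t\mathcal U(x,w_t,0)+\nabla\mathcal R(w_t)=\nabla\ell(w_t)$, and $\xi_t=\tilde u-\E_t\tilde u$ is bounded.
\end{proof}

\section{Spike Propagation Analysis}\label{sec:prop}
Throughout this section we fix numbers $h_{ts}\ge0$ for $0\le s\le t<T$. We set $h_{ts}=0$ for $s>t$ and write
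\[
h(J',J)=\sum_{t\in J'}\sum_{s\in J}h_{ts}.
\]
We also fix positive integers $\kappa,m,\nu$ and put
\begin{equation}\label{eq:scales}
\eta=\frac1{m\sqrt\nu},\qquad\lambda=m^2\eta,\qquad n=4\nu+1,\qquad\text{so that }\eta\lambda=1/\nu .
\end{equation}

\subsection{The Spike Schedule}
Call an interval $I$ \emph{vulnerable} if it contains intervals $J,J'$, possibly overlapping, with
\begin{equation}\label{eq:vuln}
|J|,\,|J'|\le q|I|/2\qquad\text{and}\qquad h(J',J)\ge\kappa^2 .
\end{equation}
Starting from iteration $0$, repeatedly remove the shortest vulnerable prefix of the remaining iterations. This produces intervals $I_1,\dots,I_{k^*}$ with $0\le k^*\le T$. It leaves a remainder $I_{k^*+1}$, possibly empty, with no vulnerable prefix. Put $I_0=\emptyset$. By construction,
\begin{equation}\label{eq:minimal}
\text{no }I_k\text{ is vulnerable once its last element is deleted.}
\end{equation}
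For $1\le k\le k^*$, let $J_k,J_k'\subset I_k$ satisfy \eqref{eq:vuln}. The spike set is $S=\bigcup_k(J_k\cup J_k')$, and $|S|\le qT=Q$.

The spikes will drive a scalar \emph{selector} along the nondecreasing path
\begin{equation}\label{eq:zeta}
\zeta_0=0,\qquad\zeta_{t+1}=\zeta_t+\kappa^{-1}\sum_{s\in S}h_{ts}.
\end{equation}
Let $\bar\zeta_k=\zeta_{\min J_k'}$. By \eqref{eq:vuln}, $\zeta_{1+\max J_k'}\ge\bar\zeta_k+\kappa$. In particular $\bar\zeta_{k+1}\ge\bar\zeta_k+\kappa$.

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
\[
\omega_0=1,\qquad\omega_k(\zeta)=\Psi\Bigl(1+\frac{\zeta-\bar\zeta_k}\kappa\Bigr)\quad(1\le k\le k^*),\qquad\omega_k=0\quad(k>k^*).
\]
The \emph{gates} $\pi_k=\omega_k-\omega_{k+1}$, $0\le k\le T$, are nonnegative and sum to one. At most two are nonzero at any point, and $\pi_k=0$ for $k>k^*$.

\begin{lemma}\label{l:gates}
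Let $0\le t<T$. If $t\notin S$, then $\pi_k'(\zeta_t)=0$ for all $k$. If $\pi_k(\zeta_t)\ne0$, then $t\in I_k\cup I_{k+1}$.
\end{lemma}
\begin{proof}
Let $1\le k\le k^*$. Since the path is nondecreasing, $\zeta_t>\bar\zeta_k$ implies $t>\min J_k'$, and $\zeta_t<\bar\zeta_k+\kappa$ implies $t\le\max J_k'$. If $\omega_k'(\zeta_t)\neq0$, both apply and $t\in J_k'\subset S$. If $\pi_k(\zeta_t)\ne0$, then $\omega_k(\zeta_t)>0$ and $\omega_{k+1}(\zeta_t)<1$. This gives $t>\min J_k'$ unless $k=0$, and $t\le\max J_{k+1}'$ unless $k=k^*$.
\end{proof}

\subsection{The Hard Function}
A \emph{chain} is a vector $z=(z_1,\dots,z_n)$ with two alternating kinds of links.
\begin{itemize}
\item For odd $j$, the link $z_j$ is a scalar, $A_j=0$ and $e_j^-=e_j^+=1$.
\item For even $j$, $z_j\in\R^{3m}$ and $A_j$ is the Laplacian of the path on $3m$ vertices. The unit vectors $e_j^-$ and $e_j^+$ are the normalized indicators of the first $m$ and the last $m$ coordinates.
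\end{itemize}
The path Laplacian is tridiagonal, and its kernel consists of the constant vectors. Its other eigenvalues lie between $4\sin^2(\pi/(6m))\ge m^{-2}$ and $4$.

Put $\alpha_j^\pm=\langle e_j^\pm,z_j\rangle/\lambda$ and $\alpha_0^+=2$. With $\Phi(v)=1/(1+\exp(-v))$, define
\[
\Upsilon(u,v)=\Psi(-u)\Phi(-v)-\Psi(u)\Phi(v),\qquad V(z)=\eta\lambda\sum_{j=1}^n\Upsilon(\alpha_{j-1}^+,\alpha_j^-).
\]
Then $\nabla_{z_j}V=-\eta(p_j^-e_j^-+p_j^+e_j^+)$, where $p_n^+=0$ and otherwise
\begin{equation}\label{eq:p}
p_j^-=\Psi(|\alpha_{j-1}^+|)\,\Phi'(\alpha_j^-),\qquad
p_j^+=\Psi'(-\alpha_j^+)\Phi(-\alpha_{j+1}^-)+\Psi'(\alpha_j^+)\Phi(\alpha_{j+1}^-).
\end{equation}
Thus $0\le p_j^-\le1/4$ and $p_j^+\ge0$. If $|\alpha_j^+|\le1$, then $p_j^+=p_{j+1}^-=0$.

Take $T+1$ chains $Z=(z^0,\dots,z^T)$, and let $A$ be the block-diagonal matrix acting as $A_j$ on link $j$ of each chain. The hard function is
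\begin{equation}\label{eq:F}
F(\zeta,Z)=\sum_{k=0}^T\pi_k(\zeta)V(z^k)+\sqrt{1+\langle Z,AZ\rangle}.
\end{equation}
With $\theta=(1+\langle Z,AZ\rangle)^{-1/2}$, and with $p_j^\pm$ evaluated at $z^k$,
\begin{equation}\label{eq:grad}
\nabla_{z_j^k}F=\theta A_jz_j^k-\pi_k(\zeta)\,\eta\,(p_j^-e_j^-+p_j^+e_j^+).
\end{equation}

\begin{lemma}\label{l:reg}
There is an absolute constant $C_0$ such that $F(0)-\inf F\le10$ and, everywhere,
\[
\|\nabla F\|\le C_0,\qquad\|\nabla^2F\|\le C_0,\qquad|\partial_\zeta F|\le C_0/\kappa,\qquad\|\nabla^3F\|\le C_0(1+\sqrt\nu/m^3).
\]
\end{lemma}
\begin{proof}
We have $|\Upsilon|\le1$, and the derivatives of $\Upsilon$ up to order three are bounded. The map $z\mapsto(\lambda\alpha_j^-,\lambda\alpha_j^+)_{j=1}^n$ has norm at most $\sqrt2$, and each of its coordinates enters at most one summand of $V$. Hence
\[
|V|\le n\eta\lambda\le5,\qquad\|\nabla V\|\lesssim\eta\sqrt n\lesssim1,\qquad\|\nabla^2V\|\lesssim\frac\eta\lambda\le1,\qquad\|\nabla^3V\|\lesssim\frac\eta{\lambda^2}=\frac{\sqrt\nu}{m^3}.
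\]
For $\zeta\in[\bar\zeta_k,\bar\zeta_k+\kappa]$, the sum in \eqref{eq:F} equals $V(z^{k-1})+\omega_k(\zeta)(V(z^k)-V(z^{k-1}))$. For other $\zeta$ it is a single copy of $V$. For $i\le3$, the $i$-th derivative of $\omega_k$ is $O(\kappa^{-i})$. The last term of \eqref{eq:F} is minimal at $0$. It is the composition of $A^{1/2}$, of norm at most $2$, with $u\mapsto\sqrt{1+\|u\|^2}$, whose first three derivatives are bounded in every dimension by an absolute constant. The product rule completes the proof.
\end{proof}

The next lemma shows that a small gradient requires finishing some chain.

\begin{lemma}\label{l:static}
If $z_n^k=0$ for every $k$, then $\|\nabla F(\zeta,Z)\|>\eta/100$ for every $\zeta$.
\end{lemma}
\begin{proof}
Suppose $\|\nabla F\|\le\eta/100$. Pair \eqref{eq:grad} with the positive constant unit vector of the link. This removes the Laplacian term and gives
\begin{equation}\label{eq:force}
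\pi_k\,\eta\,(p_j^-+p_j^+)\le\sqrt3\,\|\nabla_{z_j^k}F\|.
\end{equation}
By \eqref{eq:grad} again, $\theta\|A_jz_j^k\|\le3\|\nabla_{z_j^k}F\|$. Summing squares gives $\theta\|AZ\|\le3\eta/100$. The spectral gap and $m\eta\le1$ now yield
\[
1-\theta^2=\theta^2\langle Z,AZ\rangle\le m^2\theta^2\|AZ\|^2\le9\cdot10^{-4}.
\]
So $\theta\ge1/2$ and $\|AZ\|\le6\eta/100$. The vector $e_j^+-e_j^-$ is orthogonal to the kernel of $A_j$ and has norm at most $\sqrt2$. Therefore, in every chain,
\[
|\alpha_j^+-\alpha_j^-|\le\sqrt2\,m^2\|AZ\|/\lambda<1 .
\]
Choose a chain with $\pi_k\ge1/2$. There \eqref{eq:force} gives $p_j^-\le2\sqrt3/100<1/25<\Phi'(3)$ for all $j$. If $|\alpha_{j-1}^+|\ge2$, then $p_j^-=\Phi'(\alpha_j^-)$, so $|\alpha_j^-|>3$ and $|\alpha_j^+|>2$. Induction from $\alpha_0^+=2$ gives $z_n^k\ne0$, a contradiction.
\end{proof}

\subsection{No Chain Is Finished}
To cover adaptive methods, we allow smaller weights and rounded gradients. An \emph{admissible run} consists of $Z_0=0$ and updates
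\begin{equation}\label{eq:run}
Z_{t+1,i}=Z_{t,i}-\sum_{s\le t}h^i_{ts}\,\hat g_{s,i},\qquad0\le h^i_{ts}\le h_{ts},
\end{equation}
where, for every coordinate $i$ of $Z$,
\begin{equation}\label{eq:round}
\hat g_{s,i}=0\ \text{ if }\ \partial_iF(\zeta_s,Z_s)=0,\qquad\quad|\hat g_{s,i}|\le\max\{|\partial_iF(\zeta_s,Z_s)|,\ \eta/4\}.
\end{equation}

\begin{lemma}\label{l:dynamic}
Suppose that one of the following holds:
\begin{align}
&q\nu\ge16\max\{\kappa^2/m^2,\ \kappa/m\};\label{eq:c1}\\
&q\nu\ge16\kappa^2/m^2,\quad h_{ts}=0\text{ for }s<t,\quad\text{and }h_{tt}\le1\text{ for all }t.\label{eq:c2}
\end{align}
Then in every admissible run, $\hat g_0,\dots,\hat g_{T-1}$ and $Z_0,\dots,Z_T$ vanish on the last link of every chain.
\end{lemma}
\begin{proof}
Fix a chain $k$. Let $\tau_j$ be the first $t<T$ at which $\pi_k(\zeta_t)p_j^-\ne0$, with $\tau_j=\infty$ if there is none. If link $j$ is zero at a time $t<\tau_j$, then $p_j^+=0$ and \eqref{eq:grad} vanishes. By induction, $\hat g_t$ vanishes on link $j$ for $t<\tau_j$, and the link itself is zero for $t\le\tau_j$. It suffices to prove $\tau_n=\infty$, so assume $\tau_n<\infty$.

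\emph{Step 1: the cost of one link.} Suppose $\tau_{j+1}<\infty$. By \eqref{eq:p}, $|\alpha_j^+|>1$ at time $\tau_{j+1}$. Let $\tau'$ be the first time at which $|\alpha_j^+|>1$. Then $\tau_j<\tau'\le\tau_{j+1}$. In particular $\tau_1<\dots<\tau_n$. Put $D_j=[\tau_j,\tau_{j+1})$. Before time $\tau'$ we have $p_j^+=0$.

If $j$ is odd, \eqref{eq:grad} and \eqref{eq:round} bound the entry of $\hat g_s$ on link $j$ by $\eta/4$ for $s<\tau'$. The link exceeds $\lambda$ in absolute value at time $\tau'$. So $\lambda\le(\eta/4)\,h(D_j,D_j)$, that is,
\begin{equation}\label{eq:odd}
h(D_j,D_j)\ge4m^2\qquad(j\text{ odd}).
\end{equation}
If $j$ is even, then $A_j$ is tridiagonal and $e_j^-$ is supported on the first $m$ coordinates. By induction, at each time $\tau_j+i\le\tau'$ the link is supported on its first $m+i$ coordinates. Since $e_j^+$ vanishes on the first $2m$ coordinates,
\begin{equation}\label{eq:even}
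|D_j|\ge m\qquad(j\text{ even}).
\end{equation}

\emph{Step 2: a short interval with large weight.} By Lemma~\ref{l:gates}, all $4\nu+1$ times $\tau_j$ lie in $I_k\cup I_{k+1}$. One of these two intervals contains $2\nu+1$ consecutive ones. Let $I$ be that interval with its last element deleted. Then $I$ contains $2\nu$ consecutive intervals $D_j$.

Put $r=\lceil\kappa^2/m^2\rceil$. Either hypothesis gives $r\le\nu$. Form $\lfloor\nu/r\rfloor\ge\nu/(2r)$ disjoint groups, each of $2r$ consecutive intervals $D_j$. Let $H$ be the union of the group of least total length. By \eqref{eq:odd}, \eqref{eq:even} and $h\ge0$,
\[
m\le|H|\le2r|I|/\nu,\qquad h(H,H)\ge4rm^2 .
\]

\emph{Step 3: two short bursts.} We split $H$ into $l\le|H|$ intervals, each of length at most $2|H|/l$.

Under \eqref{eq:c1}, take $l=\lceil m/\kappa\rceil\le m$. One of the $l^2$ ordered pairs of pieces has
\[
h(J',J)\ge4rm^2/l^2\ge\kappa^2 .
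\]
For the last inequality, note that $l=1$ if $\kappa\ge m$, while $r=1$ and $l\le2m/\kappa$ otherwise. The same two cases give $r/l\le2\max\{\kappa^2/m^2,\kappa/m\}$.

Under \eqref{eq:c2}, take $l=\lceil m^2/\kappa^2\rceil$. This is allowed because $|H|\ge h(H,H)\ge4m^2$. The weights are diagonal, so some piece $J=J'$ has $h(J,J)\ge4rm^2/l\ge\kappa^2$. Here $r/l\le2\kappa^2/m^2$.

In both cases $|J|,|J'|\le4r|I|/(\nu l)\le q|I|/2$. So $I$ is vulnerable, which contradicts \eqref{eq:minimal}.
\end{proof}

Step 3 is where momentum differs from SGD. A momentum method can spread its weight over $l^2$ pairs of pieces, whereas SGD must concentrate it on the $l$ diagonal pairs.

\section{Convergence of Momentum Methods with Perturbed Passes}\label{sec:rates}
\subsection{Lower Bounds}
We now realize the construction as an instance of \eqref{eq:problem}--\eqref{eq:passes}.

\begin{theorem}\label{t:lower}
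Let $1\le Q\le T$ and $0<a\le1$, and fix a momentum method. In each case below there is an instance with $N=2$ that satisfies the listed assumptions, with $\Delta_0$ and all their constants bounded by an absolute constant. On this instance, with probability one, every $w\in\operatorname{span}\{g_0,\dots,g_{T-1},w_0,\dots,w_T\}$ satisfies the stated bound.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:smooth}--\ref{a:hess}: $\ \|\nabla\ell(w)\|^2\gtrsim\min\{qa^4,\ (qa^2)^{8/7}\}$.
\item[(ii)] Under Assumptions~\ref{a:smooth}--\ref{a:hess}, if the method is SGD: $\ \|\nabla\ell(w)\|^2\gtrsim qa^4$.
\item[(iii)] Under Assumptions~\ref{a:smooth} and~\ref{a:pert}: $\ \|\nabla\ell(w)\|^2\gtrsim qa^4$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: parameters.} Let $\kappa=\lceil a^{-2}\rceil\le2a^{-2}$.
\begin{itemize}
\item For (i), let $m$ be the least positive integer with $m^8\ge16\kappa^2/q$ and $m^7\ge16\kappa/q$. Let $\nu=m^6$.
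\item For (ii), let $m$ be the least positive integer with $m^8\ge16\kappa^2/q$. Let $\nu=m^6$.
\item For (iii), let $m=1$ and $\nu=\lceil16\kappa^2/q\rceil$.
\end{itemize}
Cases (i) and (iii) satisfy \eqref{eq:c1}, and case (ii) satisfies the inequality in \eqref{eq:c2}. In each case $\eta^2=1/(m^2\nu)$ has the order claimed in the theorem. In (i) and (ii), Lemma~\ref{l:reg} gives $\|\nabla^3F\|\le2C_0$.

Let $d_Z$ be the dimension of $Z$. Let $d_\zeta$ be the least multiple of $2\kappa$ with $d_\zeta\ge\max\{2d_Z,32/\eta^2\}$. Put
\[
d=d_\zeta+2d_Z+1,\qquad c=d_\zeta^{-1/2},\qquad G=(3+C_0^2)^{1/2}.
\]
None of these numbers depends on the weights. Now set
\[
h_{ts}=\mathsf h_{ts}(G,\dots,G;\ c,\dots,c),
\]
and construct $S$, $(\zeta_t)$ and $F$ as in Section~\ref{sec:prop}. In case (ii) these weights meet the rest of \eqref{eq:c2}.

\emph{Step 2: the operators.} Define a linear map $Uw=(\zeta,Z)$ on $\R^d$ as follows. The selector $\zeta$ is $c$ times the sum of the first $d_\zeta$ coordinates. The next $2d_Z$ coordinates form pairs, and each coordinate of $Z$ is the sum of one pair divided by $\sqrt2$. The last coordinate is unused. Then $UU^\top=\mathrm{Id}$.

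All trainable parameters belong to the first operator. Set $\mathcal R(w)=F(Uw)$ and
\begin{align*}
f_1(x,w)&=(w,0,0)\in\R^{d+2},\\
f_2(w,\chi_1,\chi_2)&=4(C_0+1)\bigl[(\sin^2\chi_1-\sin^2\chi_2)\sin\zeta-2\sin\chi_1\sin\chi_2\cos\zeta\bigr],
\end{align*}
where $\zeta$ is the selector of $w$. The unperturbed output is zero, so $\ell=F\circ U$. The map $f_1$ is linear with norm one, and $f_2$ is a fixed trigonometric polynomial in three orthonormal coordinates. Together with Lemma~\ref{l:reg}, this verifies Assumption~\ref{a:smooth}, and Assumption~\ref{a:hess} in cases (i) and (ii).

\emph{Step 3: forward perturbations.} Assume inductively that $Uw_t=(\zeta_t,Z_t)$ with $\zeta_t$ as in \eqref{eq:zeta}. For $t\in S$, let
\[
\mu_t=-\kappa^{-1}-\partial_\zeta F(\zeta_t,Z_t),\qquad\rho=\sqrt{\frac{|\mu_t|}{4(C_0+1)}}\le\frac a2 .
\]
Let $\phi=\zeta_t/2$ if $\mu_t\ge0$, and $\phi=(\zeta_t+\pi)/2$ otherwise. Perturb the output of $f_1$ by
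\[
\delta=\pm\bigl(0,\ \arcsin(\rho\cos\phi),\ \arcsin(\rho\sin\phi)\bigr),
\]
with an independent fair sign. This has mean zero and norm at most $\pi\rho/2\le a$. For either sign, the perturbed $f_2$ equals $|\mu_t|\sin(\zeta-2\phi)$, whose derivative at $\zeta_t$ is $\mu_t$.

For $t\notin S$ take $\delta=0$. In that case $\partial_\zeta F(\zeta_t,Z_t)=0$ by Lemma~\ref{l:gates}. So at every iteration, the gradient before backward perturbation is
\[
\bar g_t=U^\top\bigl(-\kappa^{-1}\mathbf 1_S(t),\ \nabla_ZF(\zeta_t,Z_t)\bigr).
\]

\emph{Step 4: backward perturbations.} We obtain $g_t$ from $\bar g_t$ by unbiased rounding with fresh randomness, in the manner of gradient quantization~\cite{qsgd}.
\begin{itemize}
\item The first $d_\zeta$ entries become a uniformly random arrangement of values $\pm c$ with exactly $\frac12d_\zeta(1+\kappa^{-1}\mathbf 1_S(t))$ negative entries.
\item A pair of $\bar g_t$ has the form $(u,u)$. It is left unchanged if $|u|\ge c$. Otherwise it becomes $\operatorname{sign}(u)(c,c)$ with probability $|u|/c$, and $\pm(c,-c)$, with a fair sign, with the remaining probability.
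\item These entries have total squared norm at most $1+C_0^2+2d_Zc^2<G^2$. The last entry gets a fair sign and the magnitude that makes $\|g_t\|=G$.
\end{itemize}
The difference $g_t-\bar g_t$ has conditional mean zero and norm at most $2G$. The backward perturbation $\varepsilon=(g_t-\bar g_t,0,0)$ produces exactly this $g_t$ in \eqref{eq:passes}. So Assumption~\ref{a:pert} holds.

\emph{Step 5: the resulting run.} All gradients have norm $G$, and their first $d_\zeta$ entries have magnitude $c$. Those coordinates therefore use exactly the weights $h_{ts}$. The selector component of $Ug_t$ is $-\kappa^{-1}\mathbf 1_S(t)$. Hence the selector follows \eqref{eq:zeta}, which closes the induction in Step 3.

The two entries of a pair always have the same magnitude, and it is at least $c$. They thus use the same weights, which are at most $h_{ts}$ by monotonicity. The $Z$-component $\hat g_t$ of $Ug_t$ satisfies \eqref{eq:round}, because $\sqrt2c\le\eta/4$. So $(Z_t)$ is an admissible run.

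By Lemma~\ref{l:dynamic}, $Uw$ vanishes on the last link of every chain for each $w$ in the stated span. Lemma~\ref{l:static} gives $\|\nabla\ell(w)\|=\|\nabla F(Uw)\|>\eta/100$.
\end{proof}

\begin{remark}\label{r:fixed}
The instance has no sampling noise. For fixed weights, Step 4 can be omitted, because $g_t=\bar g_t$ already gives an admissible run. The backward pass is then exact, the iterates are deterministic, and the spikes are independent symmetric two-point variables.
\end{remark}

\begin{remark}
We placed $F$ in the regularizer so that the Frobenius-norm assumptions of \cite{kzy} hold as written. In cases (i) and (ii), the first three derivatives of $F$ are bounded. If Assumption~\ref{a:smooth} is read in operator norm, one can therefore add $F\circ U$ to $f_2$ and take $\mathcal R=0$, without changing any $g_t$.
\end{remark}

\subsection{A Matching Upper Bound}
The first branch of the minimum in Theorem~\ref{t:lower}(i) is attained by the analysis of \cite{kzy}. Indeed, for SGD with step size $\gamma\le1/L$, smoothness and Lemma~\ref{l:oracle} give
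\[
\E_t\ell(w_{t+1})\le\ell(w_t)-\tfrac\gamma2\|\nabla\ell(w_t)\|^2+\tfrac\gamma2\|b_t\|^2+\tfrac12L\gamma^2\sigma^2 .
\]
With $\gamma=\min\{1,1/L\}\,T^{-1/2}$, a uniformly random iterate $\hat w\in\{w_0,\dots,w_{T-1}\}$ satisfies
\begin{equation}\label{eq:sgd}
\E\|\nabla\ell(\hat w)\|^2\lesssim T^{-1/2}+qa^4 .
\end{equation}

For the second branch, put $P=\max\{Qa^2,\sqrt T\}$ and $K=T/P$. If $K<8$, output $w_0$. Otherwise run heavy ball from $v_0=0$:
\begin{equation}\label{eq:hb}
v_{t+1}=\beta v_t-\gamma g_t,\quad w_{t+1}=w_t+v_{t+1},\qquad
M=\lceil PK^{1/7}\rceil,\quad\beta=1-\frac1M,\quad\gamma=\frac1{LP^2}.
\end{equation}
For $0\le\tau\le T-M$, define the window average and the window path length
\[
\bar w_\tau=\frac1M\sum_{i=0}^{M-1}w_{\tau+i},\qquad\Gamma_\tau=\sum_{i=0}^{M-1}\|v_{\tau+i}\| .
\]
Let $\avg$ denote the mean over these $\tau$. Output $\hat w=\bar w_\tau$, where $\tau$ is uniform among the windows with $\Gamma_\tau^2\le2\avg\Gamma^2$. This is a momentum method with fixed weights $\gamma\beta^{t-s}$, and choosing the output takes no further passes.

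\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:hess}, this output satisfies
\[
\E\|\nabla\ell(\hat w)\|^2\lesssim T^{-4/7}+(qa^2)^{8/7}.
\]
\end{theorem}
\begin{proof}
The right-hand side has order $K^{-8/7}$. If $K<8$, the claim follows from $\|\nabla\ell(w_0)\|^2\le2L\Delta_0$. So let $K\ge8$. Then $2\le M\le2TK^{-6/7}\le T/2\le P^2$. In particular $\beta\ge1/2$ and $\gamma M\le1/L$. Also $\sum_t\|b_t\|\le BP$ by Lemma~\ref{l:oracle}.

\emph{Step 1: the spikes inject bounded energy.} Let $\mathcal E_t=\ell(w_t)-\ell^*+\frac\beta{2\gamma}\|v_t\|^2$. Insert $\nabla\ell(w_t)=(\beta v_t-v_{t+1})/\gamma-\xi_t-b_t$ into the smoothness inequality, and use $2\langle v_t,v_{t+1}\rangle\le\|v_t\|^2+\|v_{t+1}\|^2$. Since $\frac{1-\beta}\gamma-\frac L2\ge\frac1{2\gamma M}$, we obtain
\begin{equation}\label{eq:energy}
\mathcal E_{t+1}\le\mathcal E_t-\frac{\|v_{t+1}\|^2}{2\gamma M}-\langle\xi_t+b_t,v_{t+1}\rangle .
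\end{equation}
Define
\[
W=\max_{0\le u\le T}\Bigl\{\mathcal E_u+\frac1{2\gamma M}\sum_{t=1}^u\|v_t\|^2\Bigr\},\qquad
X=\max_{0\le u\le T}\Bigl|\sum_{t<u}\langle\xi_t,\E_tv_{t+1}\rangle\Bigr| .
\]
Then $\max_t\|v_t\|^2\le4\gamma W$ and $\sum_t\|v_t\|^2\le2\gamma MW$. Summing \eqref{eq:energy} and using $v_{t+1}=\E_tv_{t+1}-\gamma\xi_t$ gives
\[
W\le\Delta_0+T\gamma\sigma^2+X+2BP\sqrt{\gamma W}\le\Delta_0+\frac{\sigma^2+2B^2}L+X+\frac W2 .
\]
So $W\lesssim1+X$. Doob's $L^2$ inequality and Jensen's inequality give
\[
\E X^2\le4\sigma^2\sum_t\E\|v_t\|^2\le(8\sigma^2/L)\,\E W .
\]
The variable $W$ is bounded, because the horizon is finite and the gradient errors are bounded. Hence $\E W^2\lesssim1+(\E W^2)^{1/2}$ implies
\begin{equation}\label{eq:W}
\E W^2\lesssim1 .
\end{equation}

\emph{Step 2: the gradient at a window average.} The iterates of window $\tau$ lie within $\Gamma_\tau$ of $\bar w_\tau$. Expand $\nabla\ell$ about $\bar w_\tau$. The linear terms average to zero, so
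\[
\Bigl\|\nabla\ell(\bar w_\tau)-\frac1M\sum_{i<M}\nabla\ell(w_{\tau+i})\Bigr\|\le\frac{L_2}2\Gamma_\tau^2 .
\]
By \eqref{eq:hb}, $\gamma\sum_{i<M}g_{\tau+i}=v_\tau-v_{\tau+M}-M^{-1}\sum_{i<M}v_{\tau+i}$. Let $\bar\xi_\tau$ and $\bar b_\tau$ be the window averages of $\xi_t$ and $b_t$. Then
\[
\|\nabla\ell(\bar w_\tau)\|\le\frac{L_2}2\Gamma_\tau^2+R_\tau,\qquad
R_\tau=\frac{\|v_\tau\|+\|v_{\tau+M}\|+\Gamma_\tau/M}{\gamma M}+\|\bar\xi_\tau\|+\|\bar b_\tau\| .
\]

\emph{Step 3: averaging over windows.} There are at least $T/2$ windows. Put $Y=4\gamma MW/T$. Then $\avg\|v_{\tau+i}\|^2\le Y$ for $0\le i\le M$, and so $\avg\Gamma^2\le M^2Y$. Orthogonality of martingale differences gives $\E\|\bar\xi_\tau\|^2\le\sigma^2/M$ for each fixed $\tau$. Moreover $\|\bar b_\tau\|\le BP/M$ and $\avg\|\bar b_\tau\|\le2BP/T$.

By Markov's inequality, at least half of the windows are eligible for the output. Each eligible window has $\Gamma_\tau^2\le2M^2Y$, and the mean of $R_\tau^2$ over them is at most $2\avg R^2$. Using \eqref{eq:W},
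\[
\E\|\nabla\ell(\hat w)\|^2\lesssim M^4\,\E Y^2+\E\avg R^2
\lesssim\frac{\gamma^2M^6}{T^2}+\frac1{\gamma MT}+\frac1M+\frac{P^2}{MT}.
\]
Substitute $\gamma\asymp P^{-2}$, $M\asymp PK^{1/7}$ and $T=PK$. The first, second and fourth terms have order $K^{-8/7}$. The third is at most $K^{-8/7}$, because $P\ge\sqrt T\ge K$.
\end{proof}

\begin{remark}
For unit spikes with $Q\ge\sqrt T$, Theorems~\ref{t:lower} and~\ref{t:upper} give the rate $(T/Q)^{-8/7}$. By \cite{zhou}, this is also the optimal rate for $T/Q$ exact gradient evaluations. In the worst case, $Q$ spikes thus divide the useful horizon of a momentum method by $Q$, although the other $T-Q$ forward passes are exact.
\end{remark}

\section{Sharp Conditions for Convergence under Perturbations}\label{sec:cond}
Fix bounds on $N$, $\Delta_0$ and the constants in the assumptions, large enough to include the instances of Theorem~\ref{t:lower}. Let $Q$ and $a$ depend on $T$. A class of methods \emph{tolerates} $(Q,a)$ if, for each $T$, some member achieves $\E\|\nabla\ell(\hat w)\|^2\lesssim T^{-1/2}$ uniformly over all such instances.

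\begin{corollary}\label{c:budget}
Under Assumptions~\ref{a:smooth}--\ref{a:hess}, momentum methods tolerate $(Q,a)$ if and only if
\[
Q\lesssim\max\{T^{1/2}a^{-4},\ T^{9/16}a^{-2}\},
\]
and SGD tolerates $(Q,a)$ if and only if $Q\lesssim T^{1/2}a^{-4}$. Under Assumptions~\ref{a:smooth} and~\ref{a:pert} alone, the condition for both classes is $Q\lesssim T^{1/2}a^{-4}$.
\end{corollary}
\begin{proof}
The bound $qa^4\lesssim T^{-1/2}$ is equivalent to $Q\lesssim T^{1/2}a^{-4}$. The bound $(qa^2)^{8/7}\lesssim T^{-1/2}$ is equivalent to $Q\lesssim T^{9/16}a^{-2}$. Necessity follows from Theorem~\ref{t:lower}. Sufficiency follows from \eqref{eq:sgd} and Theorem~\ref{t:upper}.
\end{proof}

Table~\ref{tab} specializes the corollary to the two regimes of \cite[Corollaries 1 and 2]{kzy}.

\begin{table}[h]
\centering
\caption{Limits on zero-mean forward perturbations for the non-convex rate $T^{-1/2}$.}\label{tab}
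\medskip
\begin{tabular}{llcc}
\toprule
Methods & Lipschitz Hessian & Largest $Q$ when $a=1$ & Largest $a$ when $Q=T$\\
\midrule
SGD, sufficient condition of \cite{kzy} & not assumed & $T^{1/2}$ & $T^{-1/8}$\\
\midrule
SGD & either & $\Theta(T^{1/2})$ & $\Theta(T^{-1/8})$\\
Momentum methods \eqref{eq:class} & not assumed & $\Theta(T^{1/2})$ & $\Theta(T^{-1/8})$\\
Momentum methods \eqref{eq:class} & assumed & $\Theta(T^{9/16})$ & $\Theta(T^{-1/8})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The two branches of Theorem~\ref{t:lower}(i) meet at $q=a^{12}$. Momentum improves the order of the fourth-moment term $qa^4$ only for spikes that are rare relative to their size, namely when $q\ll a^{12}$. On the boundary in Corollary~\ref{c:budget}, the transition is at $a=T^{-1/32}$ and $Q=T^{5/8}$.
\end{remark}

\begin{remark}
In \cite[Corollary 4]{kzy}, bounded perturbations may have nonzero mean, and both passes are perturbed in at most $Q$ iterations. The conclusion of Lemma~\ref{l:oracle} then holds with $a=1$ by boundedness alone, so the upper bounds persist. For fixed weights the lower bounds persist by Remark~\ref{r:fixed}. The budgets for $a=1$ in Table~\ref{tab} are therefore also exact for fixed-weight methods in that setting.
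\end{remark}

\section{Conclusion and Future Works}\label{sec:concl}
In the dimension-free worst case, the non-convex conditions $Q\lesssim T^{1/2}$ and $a\lesssim T^{-1/8}$ of \cite{kzy} are sharp for SGD with step sizes at most one. With a Lipschitz Hessian, heavy ball with averaging raises the first to $T^{9/16}$. No clipping rule, skipping rule or preconditioner of the form \eqref{eq:class} raises it further.

The proof needs the selector to move in one direction only, so it does not cover negative weights or decoupled weight decay. It also chooses the spike times from the weights. We leave open the sharp budgets for randomized weights, random spike times and fixed dimension. We have not treated the Polyak--\L ojasiewicz case or the dependence on the depth $N$.

\appendix
\section{A Counterexample Outside the Class}\label{app}
Theorem~\ref{t:lower} fails if the weights may depend on the norm of a \emph{sum} of gradients. This follows from the standard analysis of normalized steps, as in \cite{cm}. We include it only to mark the scope of the theorem.

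Let $M=\lfloor\sqrt T\rfloor$. In each of $M$ rounds, average $M$ gradients at the current point $w_k$ to obtain $\bar g_k=\nabla\ell(w_k)+\bar\xi_k+\bar b_k$. Then move a distance $M^{-1/2}$ in the direction $-\bar g_k$, or stay if $\bar g_k=0$. Under Assumptions~\ref{a:smooth} and~\ref{a:pert},
\[
\ell(w_{k+1})\le\ell(w_k)-M^{-1/2}\bigl(\|\nabla\ell(w_k)\|-2\|\bar\xi_k+\bar b_k\|\bigr)+\frac L{2M}.
\]
Summing over the rounds and applying Lemma~\ref{l:oracle} gives
\[
\min_k\|\nabla\ell(w_k)\|\le\frac{\Delta_0+L/2}{\sqrt M}+\frac2M\sum_k\|\bar\xi_k\|+\frac{2BQa^2}{M^2}.
\]
Since $\E\|\bar\xi_k\|^2\le\sigma^2/M$, we get $\E\min_k\|\nabla\ell(w_k)\|^2\lesssim T^{-1/2}+(qa^2)^2$. For $a=1$, the best iterate keeps the rate $T^{-1/2}$ as long as $Q\lesssim T^{3/4}$. Normalizing after averaging can therefore pass the $T^{9/16}$ barrier, whereas normalizing or clipping each gradient before averaging cannot.

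\end{document}
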